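\documentclass[11pt]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\pib}{{\pi_{\mathrm{b}}}}
\newcommand{\rg}{\mathrm{rg}}
\newcommand{\osc}{\mathrm{osc}}
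\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\algname}{\textsc{NormSpec}}

\title{Learnable Value Functions Are Linear:\\ Universal Spectral Representations without Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods for off-policy evaluation (OPE) assume that the transition operator has low rank, and nonlinear function approximation is usually regarded as far more general. We prove that, for representing the value functions of all policies, it is only polynomially more general than linear features. In every discounted Markov decision process, if some function class of metric entropy $L$ approximates the $Q$-functions of all policies well enough, then $L\cdot\mathrm{poly}(H,1/\eps)$ linear features approximate them to error $\eps$, where $H$ is the effective horizon. In supervised learning the corresponding gap is exponential. The features need not depend on the reward, the target policy or the function class: they maximize a normalized spectral objective on reward-free trajectories of the behavior policy. Their duals linearize the occupancy ratios on the states where actions matter. Without the normalization, spectral features can fail. We also determine the optimal conversion of approximation error: nonlinear error $\eps$ becomes error $\widetilde\Theta(\eps^{2/3})$ for task-independent linear features. Finally, we prove a version in the supremum norm and derive an OPE algorithm whose evaluation step is one convex program. None of the results assumes low rank, mixing, bounded transition densities or Bellman completeness.
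\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy, given data from a different behavior policy. Estimators in the DICE family avoid the exponential variance of importance sampling by solving for two functions, the $Q$-function and the occupancy ratio \citep{nachum2019}. With neural networks this is a non-convex non-concave saddle-point problem. \citet{hu2024} observed that in a low-rank Markov decision process (MDP) both functions are linear in spectral features of the transition operator. Once the features are learned, the problem becomes convex-concave.

This approach appears to pay for tractability with generality. A transition operator can have arbitrarily many large singular values even when every value function is simple. The usual alternative is to assume only that a nonlinear class of moderate complexity approximates the value functions. Experience from supervised learning suggests that no linear method can match such an assumption. The $2^k$ parity functions on $k$ bits are learnable from $O(k)$ examples, but approximating them linearly takes $\Omega(2^k)$ features. Similar gaps hold for neural networks \citep{barron1993}. The scope of spectral methods therefore depends on the following question:
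\begin{center}
\itshape If some nonlinear class represents the value functions of an MDP,\\ must a small \textbf{linear} representation exist, and can it be found \textbf{without rewards}?
\end{center}
We answer both parts affirmatively when the class represents the values of all policies. Low-rank MDPs have this property, as do linearly $q^\pi$-realizable MDPs and many others.

\paragraph{Contributions.} Let $H=1/(1-\gamma)$, and normalize values to $[0,1]$. Suppose that the $Q$-functions of the deterministic stationary policies lie within $\eps$, in mean square under the data distribution, of some set of $e^L$ functions, where $L\ge1$.
\begin{itemize}
\item \textbf{Universality.} We define a $d$-dimensional \emph{normalized spectral representation} $\phi$ from the behavior dynamics alone. For every policy $\pi$, the difference $Q^\pi-Q^\pib$ is linear in $\phi$ up to error
\[
O\big(H^2(\sqrt{\eps}+(L/d)^{1/4})\big).
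\]
A matching statement holds for occupancy ratios (Theorem~\ref{thm:main}). Hence the metric entropy and the linear dimension of the set of value functions are polynomially equivalent in every MDP (Corollary~\ref{cor:equiv}).
\item \textbf{The optimal exponent.} With $L\cdot\mathrm{poly}(1/\eps)$ task-independent features, the error can be reduced to $\widetilde O(H^{7/3}\eps^{2/3})$. The exponent $2/3$ cannot be improved by any number of features that is independent of the state space (Theorem~\ref{thm:sharp}).
\item \textbf{Uniform approximation.} The equivalence also holds in the supremum norm, through an explicit reward-free kernel (Theorem~\ref{thm:sup}).
\item \textbf{Evaluation.} Our algorithm \algname{} learns the representation once. For each reward it needs one on-policy regression, and for each target policy it solves one convex program (Theorem~\ref{thm:ope}). It is given neither the behavior probabilities nor the class that approximates all value functions.
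\end{itemize}

\subsection{Related Work}

\paragraph{Spectral and successor representations.} Spectral features of a transition or successor operator have a long history \citep{dayan1993,mahadevan2007,touati2021,ren2023}. The guarantee of \citet{hu2024} assumes exact low rank. Approximate low rank has been derived from bounded transition densities \citep{amortila2024} and from local mixing \citep{dubail2025}. \citet{ollivier2025} identifies the best features for random rewards when policies stay close to a reference policy, and \citet{tang2026} give a spectral representation of the advantage function of a fixed policy. We place no condition on the dynamics, allow all policies, and compete with the best nonlinear class for each reward.

\paragraph{The value polytope and all-policy realizability.} \citet{dadashi2019} showed that the value functions of an MDP form a generally non-convex polytope, and \citet{bellemare2019} posed the problem of finding the best linear features for it. Our results bound the value of that problem by the entropy of the polytope. The closest structural theorem is due to \citet{weisz2023}: if all $Q$-functions are \emph{already linear}, then the MDP becomes a linear MDP after skipping states where all actions have similar values. We borrow from them both this skipping and the idea of randomizing between the best and worst actions to realize auxiliary functions. In our results linearity is the conclusion, and the states to be ignored are identified without rewards.

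\paragraph{Off-policy evaluation.} Value realizability and coverage do not suffice for OPE, either with transitions and all policies realizable \citep{foster2022} or with trajectories and one policy realizable \citep{jia2024}. With trajectories and \emph{known linear} features realizing all policies, polynomial guarantees are available for optimization \citep{tkachuk2024,zheng2026} and, given the behavior policy, for evaluation \citep{tkachuk2026}. Another route assumes a model of the target occupancy ratio \citep{vanderlaan2026}. We study when linear features exist and which reward-free objective produces them.

\paragraph{Linear versus nonlinear approximation.} Exponential gaps are known in supervised learning \citep{barron1993,forster2002,kamath2020}. Our objective combines rotation-invariant $L^1$ principal components \citep{ding2006} with the spherical scoring rule \citep{gneiting2007}. Its analysis is in the spirit of change-of-density arguments for operators on $L^\infty$ \citep{pisier1986}.

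\section{Preliminaries}

\paragraph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm and $\norm{f}_\mu^2=\E_\mu[f^2]$. Measures are row vectors and functions are column vectors. Empirical averages are written $\hE$. The symbol $\lesssim$ hides absolute constants only.

\paragraph{Markov Decision Processes.} An MDP has finite but arbitrarily large state and action spaces $\cS$ and $\cA$. Let $\cX=\cS\times\cA$. The transition kernel is $P$, the reward is $r:\cX\to[0,1]$, the initial distribution is $\mu_0$, and the discount is $\gamma\in[1/2,1)$. Policies are stationary and Markov. For $q:\cX\to\R$, write $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$. Define
\[
Q^\pi(x)=(1-\gamma)\,\E_\pi\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,(s_0,a_0)=x\Big],\qquad
\rho(\pi)=\E_{s\sim\mu_0}[Q^\pi(s,\pi)].
\]
The normalized discounted occupancy measures are $d^\pi(s,a)=d^\pi(s)\pi(a|s)$. The \emph{range} of a state is
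\[
\rg^\pi(s)=\max_aQ^\pi(s,a)-\min_aQ^\pi(s,a)\in[0,1].
\]

\paragraph{The Successor Kernel.} Let $P_\pi$ be the state-to-state kernel of $\pi$, and let $M_\pi=(1-\gamma)P(I-\gamma P_\pi)^{-1}$. Thus $M_\pi(\cdot|x)$ is the law of the state reached from $x$ after a geometric number of steps. The performance difference identity \citep{kakade2002} reads
\begin{equation}\label{eq:pd}
Q^\pi-Q^{\pi'}=\gamma H\,M_{\pi'}\big[Q^\pi(\cdot,\pi)-Q^\pi(\cdot,\pi')\big].
\end{equation}
Fix any behavior policy $\pib$ and any distribution $\mu$ on $\cX$. Set $M=M_\pib$ and $\nu=\mu M$. Expectations over $(x,s')$ refer to $x\sim\mu$ and $s'\sim M(\cdot|x)$. The operator $M:L^2(\nu)\to L^2(\mu)$ is a contraction, with adjoint $M^*f(s')=\E[f(x)\mid s']$.

\paragraph{Complexity of the Value Functions.} Let $\cQ_r=\{Q^\pi:\pi\text{ deterministic}\}$. Let $\cN_r(\eps)$ be the least size of a set of functions $\cX\to[0,1]$ that comes within $\eps$ of every member of $\cQ_r$ in $\norm{\cdot}_\mu$. Define
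\begin{equation}\label{eq:kappa}
\kappa_d(r)=\inf_{\eps\ge0}\Big\{\eps+\sqrt{\log(e\,\cN_r(\eps))/d}\Big\}\ \ge\ d^{-1/2}.
\end{equation}
This is the usual sum of approximation and estimation error at sample size $d$, optimized over \emph{all} function classes. For example, suppose that networks described by $L\ge1$ bits approximate every $Q^\pi$ to error $\eps$. Then $\kappa_d(r)\lesssim\eps+\sqrt{L/d}$.

\paragraph{Off-Policy Evaluation.} Only the algorithm and Theorem~\ref{thm:ope} use the following setup. We observe independent trajectories of an unknown $\pib$ from $\mu_0$. We take $\mu$ to be the occupancy measure of $\pib$ with discount $\bar\gamma=(1+\gamma)/2$. Stopping a trajectory at two geometric times gives a tuple $(s_0,x,x')$ with $x\sim\mu$ and $x'=(s',a')\sim M(\cdot|x)\times\pib$. This takes $O(H)$ steps in expectation.

We are also given an estimate $q_{\mathrm b}:\cX\to[0,1]$ of $Q^\pib$, independent of the tuples, and we write $\eps_{\mathrm b}=\norm{q_{\mathrm b}-Q^\pib}_\mu$. Obtaining it is an ordinary regression on observed returns.

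\begin{assumption}[coverage]\label{as:cov}
The target policy satisfies $d^\pi(s,a)\le Cd^\pib(s,a)$ and $\pi(a|s)\le C\pib(a|s)$ for all $(s,a)$.
\end{assumption}

\section{\algname: OPE using Normalized Spectral Representation}

\subsection{Normalized Primal-Dual Spectral Representation}

For $\phi:\cX\to\R^d$ and $\psi:\cS\to\R^d$, define the score
\begin{equation}\label{eq:score}
S(\phi,\psi)=\E\left[\frac{1+\phi(x)^\top\psi(s')}{\sqrt{1+\norm{\psi(s')}^2}}\right].
\end{equation}
By the Cauchy--Schwarz inequality, the best dual feature for $\phi$ is $\bar\psi=M^*\phi$. It attains $S(\phi):=\E_\nu[\sigma]$, where $\sigma=(1+\norm{\bar\psi}^2)^{1/2}$. Let $S_d^\star$ be the maximum of $S(\phi)$ subject to $\E_\mu[\phi\phi^\top]\preceq I$.

\begin{definition}\label{def:rep}
A pair $(\phi,\psi)$ is a \emph{normalized spectral representation} of dimension $d$ if
\[
\tfrac12I\preceq\E_\mu[\phi\phi^\top]\preceq I\qquad\text{and}\qquad S(\phi,\psi)\ge S_d^\star-1/d.
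\]
Its \emph{leverage} is $w(s)=\min\{1,\sigma(s)/\sqrt d\}$. We write $\norm{g}_w^2=\E_\nu[wg^2]$, and $\Pi$ for the orthogonal projection in $L^2(\mu)$ onto the span of the coordinates of $\phi$.
\end{definition}

Such a pair exists in every MDP for every $d\le\dim L^2(\mu)$. Indeed, take a maximizer and replace it by an orthonormal basis of a $d$-dimensional space containing its span. This does not decrease $\norm{M^*\phi(s)}$ at any state.

Ordinary spectral features maximize $\E_\nu\norm{M^*\phi}^2$. The square root in $\sigma$ limits the gain from states that reveal a great deal about their past. As a result, $M$ is close to $\Pi M$ on all functions supported where the leverage is small.

\begin{lemma}\label{lem:cert}
For every $g:\cS\to[-1,1]$, we have $\norm{(I-\Pi)Mg}_\mu\le3\big(\norm{g}_w+d^{-1/2}\big)$.
\end{lemma}

\begin{proof}
We first bound the gain from one more feature. Deleting coordinate $i$ of a $(d+1)$-dimensional feature map changes $\sigma$ to $(\sigma^2-\bar\psi_i^2)^{1/2}\ge\sigma-\bar\psi_i^2/\sigma$. Averaging over $i$ gives $S_d^\star\ge\frac d{d+1}S_{d+1}^\star$. Also $S_d^\star\le\sqrt{d+1}$ by Jensen's inequality. Therefore
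\[
S_{d+1}^\star-S(\phi)\le(S_d^\star+1)/d\le\eta:=5/(2\sqrt d).
\]
Let $u$ be a unit vector of $L^2(\mu)$ with $\Pi u=0$, and let $v=M^*u$. The map $(\phi,u)$ is feasible in dimension $d+1$, so
\[
\E_\nu\Big[\frac{v^2}{2\sigma+|v|}\Big]\le\E_\nu\big[\sqrt{\sigma^2+v^2}-\sigma\big]\le\eta .
\]
Write $g=g_1+g_2$ with $g_1=g\ind{\sigma\le\sqrt d}$, and let $J=\E_\nu|g_1v|$. By Cauchy--Schwarz and $|g_1|\le1$,
\[
J^2\le\eta\,\E_\nu[g_1^2(2\sigma+|v|)]\le5\norm{g_1}_w^2+\eta J .
\]
Hence $J\le\sqrt5\norm{g_1}_w+\eta$. Moreover $\E_\nu|g_2v|\le\norm{g_2}_\nu=\norm{g_2}_w$. Together these give $\E_\mu[u\,Mg]\le\sqrt6\norm{g}_w+\eta$. Take the supremum over $u$.
\end{proof}

\subsection{Spectral Representation Learning}

The score is an expectation over observed pairs, so it can be maximized empirically. As in \citet{haochen2021} and \citet{hu2024}, we assume that a candidate family contains a solution of the population problem. Here that solution is not required to factorize the dynamics.

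\begin{assumption}[realizability]\label{as:real}
$\cF$ is a finite family of $d$-dimensional pairs $(\phi,\psi)$ with $\sup_x\norm{\phi(x)}\le B$, where $B\ge1$. Some member has $\E_\mu[\phi\phi^\top]=I$ and $S(\phi,\psi)\ge S_d^\star-1/(2d)$.
\end{assumption}

Let $\tau=d^{-3/2}/8$. The subroutine \textsc{RepLearn} maximizes the empirical score over the members of $\cF$ with $\norm{\hE[\phi\phi^\top]-I}_{\mathrm{op}}\le\tau$. It then divides the selected $\phi$ by $\sqrt{1+2\tau}$.

\subsection{\algname}

For $q:\cX\to\R$, let $A_q(s,a)=q(s,\pi)-q(s,a)$. Algorithm~\ref{alg:main} seeks a solution of \eqref{eq:pd} of the form $q_\theta=q_{\mathrm b}+\phi^\top\theta$. The first term of its loss is the part of the residual that $\phi$ can detect. By Lemma~\ref{lem:cert}, the second term controls the rest. The loss is convex in $\theta$.

\begin{algorithm}[ht]
\caption{\algname}\label{alg:main}
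\begin{algorithmic}[1]
\Require Target policy $\pi$, estimate $q_{\mathrm b}$, family $\cF$, independent sets $\cD_1,\cD_2$ of $N$ tuples each.
\State $(\phi,\psi)\gets\textsc{RepLearn}(\cF,\cD_1)$ and $\hat w\gets\min\{1,\sqrt{(1+\norm{\psi}^2)/d}\}$.
\State Using $\cD_2$, find a minimizer $\hat\theta$ over $\norm{\theta}\le2$ of
\[
\hat\cL(\theta)=\Big\lVert\hE\big[\phi(x)\big(\gamma HA_{q_\theta}(x')-\phi(x)^\top\theta\big)\big]\Big\rVert^2
+H^2\,\hE\big[\hat w(s')A_{q_\theta}(x')^2+(|A_{q_\theta}(x')|-1)_+^2\big].
\]
\State \Return $\hat\rho(\pi)=\hE[q_{\hat\theta}(s_0,\pi)]$, averaged over $\cD_2$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantee}

\paragraph{Representation Error.} Lemma~\ref{lem:cert} leaves the states of high leverage uncontrolled. Our main theorem shows that actions barely matter at those states, for every reward whose value functions have small entropy.

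\begin{theorem}[Main Theorem]\label{thm:main}
Fix any $P$, $\gamma$, $\pib$ and $\mu$, and let $(\phi,\psi)$ be a normalized spectral representation of dimension $d$. The following hold for every reward $r$ and every policy $\pi$.
\begin{enumerate}
\item[(a)] $\norm{\rg^\pi}_w^2\lesssim H^2\kappa_d(r)$.
\item[(b)] There is $\theta\in\R^d$ with $\norm{\theta}\le\sqrt2$ such that
\[
\norm{Q^\pi-Q^\pib-\phi^\top\theta}_\mu\lesssim H^2\sqrt{\kappa_d(r)} .
\]
\item[(c)] Suppose that $\mu(s,a)=\mu(s)\pib(a|s)$ and that $\zeta=d^\pi/\mu$ exists. There is $\omega\in\R^d$, not depending on $r$, such that for every policy $\pi'$,
\[
\E_{s\sim\nu}\left[\rg^{\pi'}(s)\,\Big|\frac{d^\pi(s)-d^\pib(s)}{\nu(s)}-\bar\psi(s)^\top\omega\Big|\right]\lesssim H^2\norm{\zeta}_\mu\sqrt{\kappa_d(r)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For a signed measure $\ell$ on $\cX$, let $\osc(\ell)=\max_\pi\ell Q^\pi-\min_\pi\ell Q^\pi$. The central step is the inequality
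\begin{equation}\label{eq:weak}
\sum_{s:\ \rg^\pi(s)>t}|(\ell M)(s)|\le\frac{128H^2}{t}\,\osc(\ell)\qquad\text{for all }\ell,\ \pi\text{ and }t>0 .
\end{equation}
The left side combines the dynamics of $\pib$ with the ranges of $\pi$. A fixed mixture of the two policies can lose both at a rate exponential in $H$. We instead construct one stationary policy that keeps the ranges of $\pi$ and departs from $\pib$ only where its own range is large. We then perturb it, with a separately chosen sign at each state.

Next we take $\ell(x)=\mu(x)\phi(x)^\top G$ for a standard Gaussian vector $G$. The expectation of $|(\ell M)(s)|$ is proportional to $\nu(s)\norm{\bar\psi(s)}$, while $\E\,\osc(\ell)\lesssim\sqrt d\,\kappa_d(r)$. This gives (a). Parts (b) and (c) follow from (a) and Lemma~\ref{lem:cert}. The full proof is in Appendix~\ref{app:main}.
\end{proof}

Let $\dim_r(\eps)$ be the least dimension of an affine subspace of $L^2(\mu)$ that comes within $\eps$ of every $Q^\pi$.

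\begin{corollary}[entropy and dimension are equivalent]\label{cor:equiv}
There is an absolute $c>0$ such that, for every MDP, every $\mu$ and every $\eps\in(0,1)$,
\[
\frac{\log\cN_r(2\eps)}{\log(3/\eps)}\ \le\ \dim_r(\eps)\ \lesssim\ \frac{H^8}{\eps^4}\,\log\Big(e\,\cN_r\big(c\eps^2/H^4\big)\Big).
\]
\end{corollary}

\begin{proof}
The projection of $\cQ_r$ onto a $k$-dimensional affine space lies in a unit ball, which has an $\eps$-net of size $(3/\eps)^k$. Clipping the net to $[0,1]$ gives the first inequality. For the second, let $\eps_0=c\eps^2/H^4$ and $d=\lceil\eps_0^{-2}\log(e\cN_r(\eps_0))\rceil$, so that $\kappa_d(r)\le2\eps_0$. Apply Theorem~\ref{thm:main}(b), or use the whole space if $d>\dim L^2(\mu)$.
\end{proof}

\paragraph{The Optimal Exponent.} Theorem~\ref{thm:main} turns nonlinear error $\eps$ into linear error $\sqrt\eps$. Some polynomial loss is necessary when one feature map must serve all tasks. The next theorem identifies it, using a different and non-explicit feature map. It is proved in Appendix~\ref{app:sharp}.

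\begin{theorem}\label{thm:sharp}
Let $\eps\in(0,1/3]$.
\begin{enumerate}
\item[(a)] For all $P,\gamma,\pib,\mu$ and $L\ge1$, there is a subspace $U\subseteq L^2(\mu)$ of dimension at most $\lceil L\eps^{-10/3}\rceil$ with the following property. For every reward with $\log\cN_r(\eps)\le L$ and every $\pi$,
\[
\operatorname{dist}_\mu(Q^\pi-Q^\pib,U)\lesssim H^{7/3}\big(\eps\log(1/\eps)\big)^{2/3}.
\]
\item[(b)] For every $d$ there are $P,\pib,\mu$, with two actions and $\gamma=1/2$, with the following property. For every subspace $U$ of dimension at most $d$, some reward with $\cN_r(\eps)\le\lceil1/\eps\rceil$ and some $\pi$ satisfy $\operatorname{dist}_\mu(Q^\pi-Q^\pib,U)\ge\eps^{2/3}/23$.
\end{enumerate}
\end{theorem}

\paragraph{Uniform Approximation.} For a distribution-free statement, we use the worst-case Rademacher complexity
\[
\Rad_n(r)=\max_{x_1,\dots,x_n}\E_\xi\max_{Q\in\cQ_r}\frac1n\sum_{i=1}^n\xi_iQ(x_i).
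\]
Let $\Phi(x)\in L^2(\cS\times\R_+)$ be the indicator of $\{(s,t):t<M(s|x)\}$, with counting measure on $\cS$ and Lebesgue measure on $\R_+$. These unit vectors are the standard features of the histogram intersection kernel $\sum_s\min\{M(s|x),M(s|x')\}$.

\begin{theorem}\label{thm:sup}
For all $r$, $\pi$ and $n\ge2$, there is $\theta$ with $\norm{\theta}\le H\sqrt n$ such that
\[
\norm{Q^\pi-Q^\pib-\langle\Phi,\theta\rangle}_\infty\lesssim H^3\Rad_n(r)\log n+H/n .
\]
For every $d$ there is also a subspace of $\R^\cX$ of dimension at most $d$, independent of $r$, $\pi$ and $n$, that attains this bound with the additional term $H\sqrt{n\log(e|\cX|)/d}$.
\end{theorem}

The proof is in Appendix~\ref{app:sup}. Suppose that all $Q^\pi$ are uniformly within $\eps$ of a $[0,1]$-valued class of pseudo-dimension $L\ge1$. The standard bound $\Rad_n(r)\lesssim\eps+\sqrt{L/n}$, with $n=\lceil H^2\sqrt{Ld}\rceil$, gives uniform error $\widetilde O(H^3\eps+H^2(L/d)^{1/4})$. Here $\widetilde O$ hides logarithms of $H,L,d$ and $|\cX|$. Thus approximate all-policy realizability in any such class implies approximate \emph{linear} $q^\pi$-realizability, with $Q^\pib$ as one extra feature.

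\paragraph{Policy Evaluation Error.} The last theorem is proved in Appendix~\ref{app:ope}.

\begin{theorem}\label{thm:ope}
Under Assumptions~\ref{as:cov} and~\ref{as:real}, let $N\ge c_0B^4d^3\log(2Bd|\cF|/\delta)$ for a large absolute constant $c_0$. With probability at least $1-\delta$,
\[
|\hat\rho(\pi)-\rho(\pi)|\lesssim CH^4\sqrt{\kappa_d(r)}+CH^2\eps_{\mathrm b}.
\]
\end{theorem}

\begin{remark}
The sample size is polynomial, but the rate is much slower than the $N^{-1/2}$ available under exact low rank. As in \citet{hu2024}, the optimization in \textsc{RepLearn} may be non-convex.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples have $\gamma=1/2$, actions $\{0,1\}$, uniform $\pib$ and $\mu=d^\pib$.

\paragraph{Normalization is needed.} Take $n$ absorbing states with zero reward, and two further states $0$ and $1$. From either of the latter, action $a$ leads to state $a$ with probability $3/4$ and to state $1-a$ otherwise. The reward there is $r(s,a)=sa$. The initial distribution puts mass $1/4$ on each of $0$ and $1$, and is uniform on the absorbing states. Since $|\cQ_r|\le4$, the normalized features have error $O(d^{-1/4})$ for every $n$.

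Both $P$ and $M$ have singular value $1$ with multiplicity $n+1$. The corresponding singular functions are constant on the two-state component. For $\pi\equiv1$, however, \eqref{eq:pd} shows that $Q^\pi-Q^\pib$ differs by $1/16$ between the two actions on that component. The top $d$ singular functions of either operator therefore have error at least $1/46$ for all $d\le n$.

\paragraph{The policy class must be rich.} Given a Markov kernel $T$ on a set $\mathcal Y$ and a function $f:\mathcal Y\to[0,1]$, define a \emph{two-step MDP} as follows. The process starts in a first copy of $\mathcal Y$. It moves to a second copy according to $T$, whatever the action. There it receives reward $af(y)$ and enters a zero-reward sink. Write $\pi(y)$ for the probability of action $1$ in the second copy. Then
\begin{equation}\label{eq:two}
Q^\pi=\tfrac14T(f\pi)\quad\text{on the first copy, which has $\mu$-mass }\tfrac12,
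\end{equation}
and $Q^\pi$ does not depend on $\pi$ elsewhere.

Take $\mathcal Y=\{0,1\}^k$ with uniform $\mu_0$, $T=I$ and $f=1$. For the $2^k$ parity policies, the functions $Q^\pi-Q^\pib$ are orthogonal with norm $1/(8\sqrt2)$. Their entropy is at most $k\log 2$, yet every subspace of dimension $2^{k-1}$ misses one of them by at least $1/16$. So Corollary~\ref{cor:equiv} fails for arbitrary policy subclasses.

\section{Conclusion}

The value functions of an MDP have small metric entropy if and only if they are close to a low-dimensional affine space, up to polynomial factors in the horizon and accuracy. One reward-free spectral objective finds suitable features for all such tasks at once. In this sense the primal-dual spectral approach to OPE does not need a low-rank transition operator. The optimal dependence on the horizon remains open. It is also open whether an efficiently learnable representation attains the exponent $2/3$.

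\newpage
\appendix
\begin{center}\LARGE\textbf{\textsc{Appendix}}\end{center}

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Linear Tests of the Value Polytope}

\begin{lemma}\label{lem:weak}
Inequality \eqref{eq:weak} holds in every MDP.
\end{lemma}

\begin{proof}
Let $\alpha=t/(2H)$.

\emph{Step 1: an intermediate policy.} For $q:\cX\to\R$, define
\[
(Fq)(s)=\operatorname{median}\{q(s,\pi)-\alpha,\ q(s,\pib),\ q(s,\pi)+\alpha\}.
\]
The map $F$ is $1$-Lipschitz in the supremum norm. Hence $q\mapsto(1-\gamma)r+\gamma PFq$ has a unique fixed point $Q'$. The number $(FQ')(s)$ lies between $Q'(s,\pib)$ and $Q'(s,\pi)$. So it equals $Q'(s,\pi')$ for a statewise mixture $\pi'$ of $\pib$ and $\pi$, and therefore $Q'=Q^{\pi'}$. We choose $\pi'=\pib$ wherever $|Q'(s,\pi)-Q'(s,\pib)|\le\alpha$. In particular,
\[
\pi'=\pib\quad\text{outside}\quad\cB:=\{s:\rg^{\pi'}(s)>\alpha\}.
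\]
Since $|Fq-q(\cdot,\pi)|\le\alpha$, we have $\norm{Q'-Q^\pi}_\infty\le\gamma(\alpha+\norm{Q'-Q^\pi}_\infty)$. Thus $\norm{Q'-Q^\pi}_\infty\le(H-1)\alpha$, and $\{\rg^\pi>t\}\subseteq\cB$.

\emph{Step 2: perturbing the intermediate policy.} Let $z=\ell M_{\pi'}$. For $s\in\cB$, let $a_s^+$ and $a_s^-$ be a best and a worst action for $Q'$, exchanged if $z(s)<0$. Then
\[
z(s)\big(Q'(s,a_s^+)-Q'(s,a_s^-)\big)=|z(s)|\,\rg^{\pi'}(s).
\]
Let $\lambda_s=\alpha/(8H\rg^{\pi'}(s))\le1/(8H)$ on $\cB$, and $\lambda_s=0$ elsewhere. Let $\pi^\pm$ play $a_s^\pm$ with probability $\lambda_s$ and follow $\pi'$ otherwise. Write $Q^\pm=Q^{\pi^\pm}$.

We have $|Q'(\cdot,\pi')-Q'(\cdot,\pi^\pm)|\le\alpha/(8H)$. So \eqref{eq:pd}, applied to $Q'-Q^\pm$, gives $\norm{Q^\pm-Q'}_\infty\le\alpha/8$. Applied in the other order, it gives
\[
\ell(Q^\pm-Q')=\gamma H\sum_{s\in\cB}z(s)\,\lambda_s\big(Q^\pm(s,a_s^\pm)-Q^\pm(s,\pi')\big).
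\]
Replacing $Q^\pm$ by $Q'$ in a summand changes it by at most $|z(s)|\lambda_s\alpha/4\le|z(s)|\alpha/(32H)$. Subtracting the two identities yields
\[
\osc(\ell)\ge\ell(Q^+-Q^-)\ge\gamma H\sum_{s\in\cB}|z(s)|\Big(\frac\alpha{8H}-\frac\alpha{16H}\Big)\ge\frac\alpha{32}\sum_{s\in\cB}|z(s)| .
\]

\emph{Step 3: returning to the behavior policy.} By the resolvent identity,
\[
\ell M-z=\gamma z(P_\pib-P_{\pi'})(I-\gamma P_\pib)^{-1}.
\]
The rows of $P_\pib-P_{\pi'}$ vanish outside $\cB$ and have $\ell^1$ norm at most $2$. Hence $\norm{\ell M-z}_1\le2\gamma H\sum_{\cB}|z|$. We conclude that
\[
\sum_{s\in\cB}|(\ell M)(s)|\le(1+2\gamma H)\sum_{s\in\cB}|z(s)|\le2H\cdot\frac{32}{\alpha}\,\osc(\ell)=\frac{128H^2}{t}\,\osc(\ell).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\varphi:\cX\to\R^k$ satisfy $\E_\mu\norm{\varphi}^2\le T$ and $\E_\mu[\varphi\varphi^\top]\preceq K^2I$. For all $\pi$, $t>0$ and $\eps\ge0$,
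\[
\E_\nu\big[\norm{M^*\varphi}\,\ind{\rg^\pi>t}\big]\lesssim\frac{H^2}{t}\Big(\eps\sqrt T+K\sqrt{\log\cN_r(\eps)}\Big).
\]
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\R^k$, and let $\ell(x)=\mu(x)\varphi(x)^\top G$. Then $(\ell M)(s)=\nu(s)M^*\varphi(s)^\top G$. Its expected absolute value is $\sqrt{2/\pi}\,\nu(s)\norm{M^*\varphi(s)}$.

By Lemma~\ref{lem:hull}, the extremes defining $\osc(\ell)$ are attained on $\cQ_r$. Letting $f$ range over a minimal $\eps$-net of $\cQ_r$, we get
\[
\osc(\ell)\le2\eps\norm{\varphi^\top G}_\mu+\max_f\ell f-\min_f\ell f .
\]
Each $\ell f$ is a centered Gaussian with standard deviation $\norm{\E_\mu[\varphi f]}\le K$. Hence $\E\,\osc(\ell)\le2\eps\sqrt T+2K\sqrt{2\log\cN_r(\eps)}$. Take expectations in \eqref{eq:weak}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Apply Lemma~\ref{lem:gauss} to $\phi$ with $T=d$ and $K=1$, and optimize over $\eps$. This gives
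\[
\E_\nu\big[\norm{\bar\psi}(\rg^\pi)^2\big]=\int_0^12t\,\E_\nu\big[\norm{\bar\psi}\ind{\rg^\pi>t}\big]\,dt\lesssim H^2\sqrt d\,\kappa_d(r).
\]
Since $w\le(1+\norm{\bar\psi})/\sqrt d$ and $d^{-1/2}\le\kappa_d(r)$, part (a) follows. Combining it with Lemma~\ref{lem:cert} and $d^{-1/2}\le\sqrt{\kappa_d(r)}$ gives
\begin{equation}\label{eq:solid}
\norm{(I-\Pi)Mg}_\mu\lesssim H\sqrt{\kappa_d(r)}\qquad\text{whenever }|g|\le\rg^{\pi'}\text{ for some policy }\pi'.
\end{equation}

\emph{Part (b).} By \eqref{eq:pd}, $Q^\pi-Q^\pib=\gamma HM\Delta^\pi$, where $\Delta^\pi=Q^\pi(\cdot,\pi)-Q^\pi(\cdot,\pib)$ satisfies $|\Delta^\pi|\le\rg^\pi$. Define $\theta$ by $\phi^\top\theta=\Pi(Q^\pi-Q^\pib)$. Then $\norm{\theta}^2/2\le\norm{\phi^\top\theta}_\mu^2\le1$, and \eqref{eq:solid} bounds the error.

\emph{Part (c).} Let $u=\zeta-\E_\mu[\zeta\mid s]$. Then $\norm{u}_\mu\le\norm{\zeta}_\mu$ and $\mu(s,a)u(s,a)=d^\pi(s)(\pi(a|s)-\pib(a|s))$. The state occupancy is $d^\pi=(1-\gamma)\mu_0(I-\gamma P_\pi)^{-1}$. So the resolvent identity gives
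\[
d^\pi-d^\pib=\gamma\,d^\pi(P_\pi-P_\pib)(I-\gamma P_\pib)^{-1}=\gamma H\,\nu\cdot M^*u,
\]
where the last product is pointwise. Define $\omega$ by $\phi^\top\omega=\gamma H\,\Pi u$, so that $\bar\psi^\top\omega=\gamma HM^*\Pi u$. The left side of (c) equals
\[
\gamma H\sup_{|g|\le\rg^{\pi'}}\E_\nu[g\,M^*(I-\Pi)u]=\gamma H\sup_{|g|\le\rg^{\pi'}}\E_\mu[u\,(I-\Pi)Mg].
\]
Cauchy--Schwarz and \eqref{eq:solid} complete the proof.\qed

\section{The Optimal Exponent}\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

Set $k=\lceil L\eps^{-10/3}\rceil$, $K=\eps^{-2/3}$ and $\eps'=H^2\eps\log(1/\eps)$. Then $K\sqrt L\le\eps\sqrt k$. Let $\mathcal G$ be the set of all functions $\Delta^\pi$, over all policies and all rewards with $\log\cN_r(\eps)\le L$.

Let $g\in\mathcal G$ and let $\varphi$ be as in Lemma~\ref{lem:gauss}. Integrate $\E_\nu[\norm{M^*\varphi}\ind{|g|>t}]$ over $t\in[0,1]$. Use the trivial bound $\sqrt T$ for $t\le\eps$, and the lemma for $t>\eps$. This gives
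\begin{equation}\label{eq:first}
\E_\nu\big[\norm{M^*\varphi}\,|g|\big]\lesssim\eps'(\sqrt T+\sqrt k).
\end{equation}

Suppose that no subspace of dimension at most $k$ comes within $W$ of all $Mg$ with $g\in\mathcal G$. By \eqref{eq:pd}, it suffices to show that $W\lesssim(\eps')^{2/3}$. Choose $g_1,\dots,g_k\in\mathcal G$ in turn, with $Mg_i$ at distance more than $W$ from the span of its predecessors. Let $u_1,\dots,u_k$ be the resulting Gram--Schmidt vectors. Writing $u=(u_i)$ and $g=(g_i)$, we have
\[
W\le k^{-1}\E[u(x)^\top g(s')].
\]
Let $\beta(s)=\norm{g(s)}/\sqrt k$. We split this expectation at a threshold $t>0$.

\emph{States with $\beta>t$.} Here $\beta\le\beta^2/t\le(kt)^{-1}\sum_i|g_i|$. By \eqref{eq:first} with $\varphi=u$ and $T=k$,
\[
k^{-1}\E[u(x)^\top g(s')\ind{\beta(s')>t}]\le\frac1{k^{3/2}t}\sum_i\E_\nu\big[\norm{M^*u}\,|g_i|\big]\lesssim\frac{\eps'}t .
\]

\emph{States with $\beta\le t$.} Let $h=g\ind{\beta\le t}$ and $Z=k^{-1}u(x)^\top h(s')$. Let $\lambda(x)=\norm{u(x)}/\sqrt k$ and $J=(\E[Z^2/\lambda])^{1/2}$, with $0/0=0$. Since $\E\lambda\le1$, Cauchy--Schwarz gives $\E|Z|\le J$.

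Write $Z=Z_1+Z_2$, where $Z_2$ collects the coordinates with $|u_i(x)|>K\lambda(x)$. As $|h_i|\le1$, we have $|Z_2|\le\norm{u}^2/(kK\lambda)=\lambda/K$. Hence $\E[Z_2Z/\lambda]\le J/K$.

For $Z_1$, define the vector-valued functions
\[
\varphi^{(i)}=\ind{|u_i|\le K\lambda}\,\frac{u_i}{\lambda}\,u,\qquad T_i=\E_\mu\norm{\varphi^{(i)}}^2 .
\]
Each has second-moment matrix at most $K^2I$. Also $\sum_iT_i\le\E[\norm{u}^4/\lambda^2]=k^2$, so $\sum_i\sqrt{T_i}\le k^{3/2}$. Using $\norm{h}\le t\sqrt k$ and \eqref{eq:first},
\[
\E[Z_1Z/\lambda]=\frac1{k^2}\sum_i\E\big[h_i(s')\,\varphi^{(i)}(x)^\top h(s')\big]\le\frac t{k^{3/2}}\sum_i\E_\nu\big[|g_i|\,\norm{M^*\varphi^{(i)}}\big]\lesssim t\eps' .
\]
Thus $J^2\lesssim t\eps'+J/K$, and $J\lesssim\sqrt{t\eps'}+1/K$.

Altogether $W\lesssim\eps'/t+\sqrt{t\eps'}+\eps^{2/3}$. Take $t=(\eps')^{1/3}$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

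Let $p=\eps^{2/3}\le1/2$ and $k=2(d+1)$. Use the two-step MDP of Section~\ref{sec:ex} on $\mathcal Y=\{0,1\}^k$, where $\mu_0$ has independent Bernoulli$(p)$ coordinates. The kernel $T$ keeps each coordinate independently with probability $\sqrt p$, and otherwise resamples it. Let $r_i$ be the reward with $f(y)=y_i$.

For any policy, $y_i\pi(y)=y_ih(y_{-i})$ for some $h$ with values in $[0,1]$. By \eqref{eq:two}, on the first copy,
\[
Q^\pi=\tfrac14\,e_i\cdot Th,\qquad\text{where }e_i(y)=p+\sqrt p\,(y_i-p).
\]
In the orthogonal product basis, $T$ multiplies terms of degree $j$ by $p^{j/2}$. So $\norm{Th-\E h}_{\mu_0}\le\sqrt p$. The factors $e_i$ and $Th$ are independent, and $\norm{e_i}_{\mu_0}\le2p$. Replacing $h$ by the constant $\E h$ therefore changes $Q^\pi$ by at most $p^{3/2}/2=\eps/2$. The value functions with constant $h$ form a segment of length at most $1$. Hence $\cN_{r_i}(\eps)\le\lceil1/\eps\rceil$.

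For $\pi\equiv1$, the function $Q^\pi-Q^\pib$ equals $e_i/8$ on the first copy and vanishes elsewhere. Enlarge $U$ by the indicator of the first copy, so that its dimension is at most $k/2$. The $k$ functions $\sqrt p\,(y_i-p)/8$, supported on the first copy, are orthogonal in $L^2(\mu)$ and have equal norms of at least $p/16$. By Bessel's inequality, one of them has at most half of its squared norm in the enlarged space. Its distance from that space is at least $p/(16\sqrt2)\ge p/23$.\qed

\section{Uniform Approximation}\label{app:sup}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Let $\mu'$ be any distribution on $\cX$, and let $\nu'=\mu'M$. Draw $x_1,\dots,x_n$ independently from $\mu'$, and let $\ell=n^{-1}\sum_i\xi_i\delta_{x_i}$ with independent uniform signs. Then $\norm{\ell M}_1\le1$, and $\E\,\osc(\ell)\le2\Rad_n(r)$ by Lemma~\ref{lem:hull}. Use the first bound for $t\le1/n$, and integrate \eqref{eq:weak} over $t\in[1/n,1]$. This gives
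\[
\sum_s\rg^\pi(s)\,\E|(\ell M)(s)|\le\eta:=1/n+256H^2\Rad_n(r)\log n .
\]
Fix $s$ and set $Y_i=M(s|x_i)$. By Jensen's inequality, $\E_\xi|\sum_i\xi_iY_i|\ge\max_iY_i$. By Markov's inequality, each $Y_i$ exceeds $n\nu'(s)$ with probability at most $1/n$. Restricting to the events on which exactly one of them does so, we get
\[
\E\max_iY_i\ge n(1-1/n)^{n-1}\,\E\big[Y_1\ind{Y_1>n\nu'(s)}\big]\ge\frac ne\,\E(Y_1-n\nu'(s))_+ .
\]
So for every $\mu'$ there is a distribution $\nu'$ with
\[
\sum_x\mu'(x)\sum_s\rg^\pi(s)\big(M(s|x)-n\nu'(s)\big)_+\le e\eta .
\]
The left side is linear in $\mu'$ and convex in $\nu'$. By the minimax theorem, one distribution $\nu^\star$ makes the inner sum at most $e\eta$ for every $x$.

Define $\theta(s,t)=\gamma H\Delta^\pi(s)\ind{t<n\nu^\star(s)}$. Then $\norm{\theta}^2\le H^2n$, and
\[
\langle\Phi(x),\theta\rangle=\gamma H\sum_s\Delta^\pi(s)\min\{M(s|x),n\nu^\star(s)\}.
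\]
By \eqref{eq:pd}, this differs from $Q^\pi(x)-Q^\pib(x)$ by at most $eH\eta$. The finite-dimensional statement follows from Lemma~\ref{lem:cp}.
\end{proof}

\section{Sample Complexity Guarantee}\label{app:ope}

We prove Theorem~\ref{thm:ope}. Let $p_t$ be the law of $(s_t,a_t)$ under $\pib$, so that $\mu=(1-\bar\gamma)\sum_t\bar\gamma^tp_t$. The law of $x'$ gives $p_t$ the weight
\[
(1-\bar\gamma)(1-\gamma)\sum_{j<t}\bar\gamma^j\gamma^{t-1-j}\le2(1-\bar\gamma)\bar\gamma^t .
\]
Hence the law of $x'$ is at most $2\mu$. Comparing weights also gives $d^\pib\le2\mu$. By Assumption~\ref{as:cov}, every $f:\cX\to\R$ satisfies
\begin{equation}\label{eq:Abound}
\E[A_f(x')^2]\lesssim C\norm{f}_\mu^2 .
\end{equation}

\paragraph{Representation Learning Error.} By Lemma~\ref{lem:conc} and a union bound, with probability at least $1-\delta/2$ all empirical scores and second-moment matrices in $\cF$ are within $\tau$ of their means. On this event the pair in Assumption~\ref{as:real} is feasible for \textsc{RepLearn}. After rescaling, the selected $\phi$ has second-moment matrix between $\frac{1-2\tau}{1+2\tau}I\succeq\frac12I$ and $I$. The rescaling lowers the score by at most $\tau\sqrt d$. The total gap to $S_d^\star$ is at most $1/(2d)+2\tau+\tau\sqrt d\le1/d$. So the output satisfies Definition~\ref{def:rep}. We condition on it from now on.

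Next we compare $\hat w$ with $w$. Let $\hat\sigma=(1+\norm{\psi}^2)^{1/2}$, and consider the unit vectors $v=(1,\bar\psi)/\sigma$ and $\hat v=(1,\psi)/\hat\sigma$. Then
\[
\frac1d\ge S(\phi)-S(\phi,\psi)=\E_\nu\Big[\frac\sigma2\norm{v-\hat v}^2\Big]\ge\E_\nu\Big[\frac\sigma2\Big(\frac1\sigma-\frac1{\hat\sigma}\Big)^2\Big].
\]
If $w>2\hat w$, then $\hat\sigma<\min\{\sigma,\sqrt d\}/2$, and the last integrand is at least $1/(2\sqrt d)$. If $\hat w>2w$, then $\sigma<\min\{\hat\sigma,\sqrt d\}/2$, and it is at least $1/(4\sqrt d)$. Hence
\begin{equation}\label{eq:what}
w/2\le\hat w\le2w\quad\text{outside a set of $\nu$-mass at most }4/\sqrt d .
\end{equation}

\paragraph{The Loss Bounds the Residual.} Let $\cL$ be the population version of $\hat\cL$. Write $A=A_{q_\theta}$, and define
\[
f_\theta=\gamma HM[A(\cdot,\pib)]-\phi^\top\theta .
\]
The first term of $\cL(\theta)$ is $\norm{\E_\mu[\phi f_\theta]}^2$, which is at least $\norm{\Pi f_\theta}_\mu^2/2$. Let $\bar A$ be $A$ clipped to $[-1,1]$. Apply Lemma~\ref{lem:cert} to $\bar A(\cdot,\pib)$, and the contraction property of $M$ to the remainder. With Jensen's inequality this gives
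\[
\norm{(I-\Pi)f_\theta}_\mu^2\lesssim H^2\Big(\E[w(s')\bar A(x')^2]+1/d+\E(|A(x')|-1)_+^2\Big).
\]
By \eqref{eq:what}, every $\theta$ therefore satisfies
\begin{equation}\label{eq:sound}
\norm{f_\theta}_\mu\lesssim\sqrt{\cL(\theta)}+Hd^{-1/4}.
\end{equation}

\paragraph{The Loss Can Be Small.} Let $\theta^\star$ be given by Theorem~\ref{thm:main}(b), and set $E=H^2\sqrt{\kappa_d(r)}+\eps_{\mathrm b}\ge d^{-1/4}$. The function $h=q_{\theta^\star}-Q^\pi$ has $\norm{h}_\mu\lesssim E$. By \eqref{eq:pd},
\[
f_{\theta^\star}=(Q^\pi-Q^\pib-\phi^\top\theta^\star)+\gamma HM[A_h(\cdot,\pib)] .
\]
So \eqref{eq:Abound} gives $\norm{\E_\mu[\phi f_{\theta^\star}]}\le\norm{f_{\theta^\star}}_\mu\lesssim H\sqrt C\,E$. Also $|A_{q_{\theta^\star}}|\le\rg^\pi+|A_h|$ and $\rg^\pi\le1$. By Theorem~\ref{thm:main}(a), \eqref{eq:Abound} and \eqref{eq:what}, the second expectation in $\cL(\theta^\star)$ is $O(H^2\kappa_d(r)+CE^2)$. Hence
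\begin{equation}\label{eq:complete}
\sqrt{\cL(\theta^\star)}\lesssim H\sqrt C\,E .
\end{equation}

\paragraph{Statistical Error.} On $\norm{\theta}\le2$, the vector integrand in $\hat\cL$ is bounded by $O(HB^2)$ and is $O(HB^2)$-Lipschitz in $\theta$. The scalar integrand satisfies the same with $O(B^2)$. Take a net of mesh $B^{-2}d^{-1/2}$, whose log-size is $O(d\log(2Bd))$. By Lemma~\ref{lem:conc} and a union bound, the two averages are uniformly within $O(Hd^{-1/2})$ and $O(d^{-1/2})$ of their means. The same lemma applies to $\hE[q_{\mathrm b}(s_0,\pi)]$ and $\hE[\phi(s_0,\pi)]$. So with probability at least $1-\delta/2$, for all $\norm{\theta}\le2$,
\[
\Big|\sqrt{\hat\cL(\theta)}-\sqrt{\cL(\theta)}\Big|\lesssim Hd^{-1/4},\qquad
\big|(\hE-\E)[q_\theta(s_0,\pi)]\big|\lesssim d^{-1/4}.
\]
Together with \eqref{eq:sound} and \eqref{eq:complete}, this gives $\norm{f_{\hat\theta}}_\mu\lesssim H\sqrt C\,E$.

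\paragraph{Conclusion.} Let $q=q_{\hat\theta}$ and
\[
R=Q^\pib+\gamma HM[A_q(\cdot,\pib)]-q=f_{\hat\theta}+Q^\pib-q_{\mathrm b}.
\]
Then $\norm{R}_\mu\lesssim H\sqrt C\,E$. The map $f\mapsto f-\gamma P[f(\cdot,\pib)]$ sends $Q^\pib$ to $(1-\gamma)r$, and sends $\gamma HMg$ to $\gamma Pg$. Therefore
\[
R-\gamma P[R(\cdot,\pib)]=(1-\gamma)r+\gamma P[q(\cdot,\pi)]-q .
\]
Average over $d^\pi$ and use the flow equation $\gamma d^\pi P=d^\pi-(1-\gamma)\mu_0$. The right side becomes $(1-\gamma)(\rho(\pi)-\E[q(s_0,\pi)])$. The left side is at most $\E_{d^\pi}|R|+\E_{s\sim d^\pi,a\sim\pib}|R|$ in absolute value. Both of these distributions are at most $2C\mu$. Hence
\[
|\rho(\pi)-\E[q(s_0,\pi)]|\le2H\sqrt{2C}\,\norm{R}_\mu\lesssim CH^2E .
\]
Adding the sampling error of $\hat\rho(\pi)$ completes the proof.\qed

\section{Technical Lemmas}

Identity \eqref{eq:pd} follows by subtracting the Bellman equations of $\pi$ and $\pi'$. The difference $D=Q^\pi-Q^{\pi'}$ satisfies $D=\gamma P[D(\cdot,\pi')+Q^\pi(\cdot,\pi)-Q^\pi(\cdot,\pi')]$, and one iterates this equation.

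\begin{lemma}[\citealp{dadashi2019}]\label{lem:hull}
Every $Q^\pi$ lies in the convex hull of $\cQ_r$.
\end{lemma}

\begin{proof}
Fix the policy outside one state $s$. Stopping at the first visit to $s$ after time $0$ gives $Q^\pi=\alpha+\beta\,Q^\pi(s,\pi)$. Here the functions $\alpha$ and $\beta$ do not depend on $\pi(\cdot|s)$, and $0\le\beta\le\gamma$. Thus $Q^\pi(s,\pi)=\alpha(s,\pi)/(1-\beta(s,\pi))$, which is a convex combination of the numbers $\alpha(s,a)/(1-\beta(s,a))$. So $Q^\pi$ is a convex combination of value functions of policies that are deterministic at $s$ and agree with $\pi$ elsewhere. Repeat for each state.
\end{proof}

\begin{lemma}[\citealp{carl1988}, in dual form]\label{lem:cp}
Let $\Phi_1,\dots,\Phi_m$ be unit vectors in a Hilbert space, and let $d\ge1$. There is a subspace $U\subseteq\R^m$ of dimension at most $d$ such that, for every $\theta$,
\[
\inf_{u\in U}\max_i|\langle\Phi_i,\theta\rangle-u_i|\lesssim\norm{\theta}\sqrt{\log(em)/d}.
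\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_N$ be i.i.d.\ vectors in a Hilbert space with $\norm{Z_i}\le b$. With probability at least $1-\delta$,
\[
\Big\lVert\frac1N\sum_iZ_i-\E Z_1\Big\rVert\le\frac{b\,(1+\sqrt{2\log(1/\delta)})}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
The left side has mean at most $b/\sqrt N$. It changes by at most $2b/N$ when one $Z_i$ changes. Apply McDiarmid's inequality.
\end{proof}

\end{document}
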